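# Partially Observable Minimum-Age Scheduling: A Short Analysis of the Relaxed Greedy Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**—An access point (AP) samples sensors whose ages of information (AoI) it learns only by sampling. The relaxed greedy policy samples every sensor whose expected AoI is below a common level. For independent Bernoulli sensing and truncated AoI, Shao, Cao, Liew and Chen determined the waiting thresholds and the average sampled AoI of this policy. This paper gives a shorter, self-contained proof. We 1) write the expected AoI as the minimum of two monotone curves, which yields the thresholds, 2) obtain the performance from the Markov chain of sampled values, and 3) derive the accompanying bounds by short direct arguments. The original statements need correction in three places: the rounding of thresholds at ties, one transient threshold, and the lower bound for symmetric networks in one parameter range. We prove the corrected statements and give a counterexample to each printed version.

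**Index Terms**—Age of information, relaxed greedy policy, POMDP, embedded Markov chain.

## I. Introduction

A monitor acts on reports that are already old when they arrive. The *age of information* (AoI) measures how old they are. When several unreliable sensors watch one object, the monitor would like to hear from the sensor of least age, but it may not know which one that is.

### A. Minimum-age Scheduling with Hidden Ages

Shao, Cao, Liew and Chen [1] modeled this problem as a partially observable Markov decision process (POMDP). Their *relaxed greedy policy* lets an access point (AP) sample each sensor whose expected AoI is below a level $\eta$.

The main result of [1] is the exact evaluation of this policy. It consists of the waiting thresholds [1, Theorem 5] and the resulting determinant formulas for the performance [1, Propositions 7 and 8]. Three further theorems bound the performance [1, Theorems 9, 10 and 13]. We reprove the main result and all three bounds without assuming any statement of [1]. Our numbering and comments refer to its arXiv version.

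### B. Related Work

**The original analysis** – The only earlier proof we know is that of [1]. It divides the evolution of the expected AoI into two phases and finds the thresholds by cases on the phase and the direction of motion. It then sets up two systems of finite-horizon recurrences and solves them by positing an affine solution. The two curves used below are the two phase formulas of [1], and the Lambert $W$ solution is also taken from there.

**Intermittently observed chains** – Relaxing a per-slot constraint to an average constraint is due to Whittle [2]. It is standard to index a belief by the last observation and the time since it was made [3], [4]. The Markov chain of sampled values is also a standard tool, used for example by Champati, Skoglund and Gross [5]. Its limiting frequencies, and their relation to the sampling rate, appear in [1, Appendix B], though they are not used there to derive the determinant formulas.

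**Positive parts** – Lai and Robbins [6] bounded a maximum by a level plus a sum of positive parts. Samuel-Cahn [7] split the payoff of a threshold rule into the level and a surplus. Our proofs of Theorems 5 and 6 apply these two ideas.

### C. Contributions

The evaluation in [1] has two difficulties:

a) The expected AoI of a resting sensor can rise and then fall.

b) Each observation changes the time of the next one.

For a), we note that the expected AoI is the *minimum* of two monotone curves. It first drops below $\eta$ when either curve does, so the two curves can be solved separately (Theorem 2). For b), we count samples instead of slots. The performance is then a ratio of two stationary means, and no finite-horizon recurrence is needed (Theorem 3). This also proves that the limits exist and that the denominator determinant is nonzero, both of which are assumed in [1].

The bounds become simpler as well. An exact formula replaces the estimates for symmetric networks with sufficiently many sensors (Theorem 4). One pointwise inequality replaces the auxiliary policy and cycle counting behind the universal lower bound (Theorem 5). Jensen's inequality gives the comparison with random sampling (Theorem 6), whose proof in [1] uses an unproved ordering of the sampling rates.

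We prove the original assertions except for the three that are false as printed; see Section VI. We also state one hypothesis, $L^*\le M$, that [1] imposes inside a proof.

## II. System Model

### A. Ages of the Sensors

There are $N$ sensors, and ages are truncated at an integer $M\ge2$. Sensor $n$ fails to sense the object with probability $p_n\in(0,1)$, independently across slots and sensors. Put $q_n=1-p_n$.

**Definition 1** (AoI). The AoI of sensor $n$ at epoch $t$ is

$$
a_n^t=\begin{cases}1&\text{after a success in slot }t,\\ \min\{a_n^{t-1}+1,M\}&\text{after a failure in slot }t.\end{cases}
$$

### B. Sampling Policy

A sample of sensor $n$ at epoch $t\ge1$ returns $a_n^t$. The AP decides from the history $\mathcal Z^t$, which consists of the initial ages and all earlier decisions and samples. Let $\bar A_n^t=\mathbb E[a_n^t\mid\mathcal Z^t]$.

**Definition 2** (relaxed greedy policy [1]). At level $\eta$, sensor $n$ is sampled exactly when $u_n^t=\mathbb 1\{\bar A_n^t<\eta\}$ equals one. Set

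$$
\bar d_n=\lim_{T\to\infty}\frac1T\sum_{t=1}^Tu_n^t,\qquad
\bar R_n=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\bar A_n^tu_n^t,\qquad
\hat d(\eta)=\sum_{n=1}^N\bar d_n .
$$

When $\hat d(\eta)>0$, the average sampled AoI is $J(\eta)=\sum_n\bar R_n/\hat d(\eta)$. The relaxed greedy policy uses any level $\eta^*$ that minimizes $|\hat d(\eta)-1|$ among the levels at which $J$ is defined.

We use the ergodic theorem [8, Theorems 1.7.7 and 1.10.2]: an irreducible positive recurrent Markov chain has a unique stationary distribution, and the time average of a bounded function converges almost surely to its stationary mean. The same conclusions hold for a chain that moves to state $1$ with a fixed probability $q>0$ from every state. Indeed, such a chain reaches $1$ in a geometric time, and the states reachable from $1$ form its only closed class.

## III. The Decoupled POMDP

Fix one sensor and drop the index $n$. Suppose its last observed AoI was $k$, seen $i$ slots ago. Its sensing outcomes since then are independent of what the AP has seen, so the belief is the $i$-step distribution $\boldsymbol\pi_{k,i}$ from state $k$. Denote its mean by $\bar A_{k,i}$.

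Let $\mathbf e_j$ be the $j$-th unit row vector, and define

$$
\psi(x)=\frac1q-x,\qquad
f_k(x)=\frac1q-p^x\psi(k),\qquad
g(x)=\frac1q-p^x\psi(M-x).
$$

**Lemma 1** (minimum of two curves). *For $1\le i\le M-1$,*

$$
\boldsymbol\pi_{k,i}=\sum_{j=1}^iqp^{j-1}\mathbf e_j+p^i\mathbf e_{\min\{k+i,M\}},\qquad
\bar A_{k,i}=\min\{f_k(i),g(i)\}.\tag{1}
$$

*For $i\ge M-1$ the belief is the stationary distribution of the AoI, whose mean is $\bar h=g(M-1)=(1-p^M)/q$.*

*Proof.* Look back from the present slot. For $j\le i$, the latest success gives AoI $j$ with probability $qp^{j-1}$. With probability $p^i$ all $i$ slots failed. This gives $\boldsymbol\pi_{k,i}$. Since

$$
\sum_{j=1}^ijqp^{j-1}=\frac{1-p^i}{q}-ip^i,\tag{2}
$$

the mean is $(1-p^i)/q+p^i\min\{k,M-i\}$, as claimed. At $i=M-1$ the distribution does not depend on $k$, so it is stationary. ∎

In particular, $\bar A_{k,1}=1+p\min\{k,M-1\}$. Its largest value is $\bar A_{M,1}=q+Mp\ge\bar h$.

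## IV. The Relaxed Greedy Policy

### A. Thresholds

After observing $k$, the AP samples the sensor again in $\gamma_k=\inf\{i\ge1:\bar A_{k,i}<\eta\}$ slots. Let $W_0$ be the principal branch of the Lambert function, that is, the inverse of the strictly increasing map $w\mapsto we^w$ on $[-1,\infty)$.

**Theorem 2** (thresholds). *Let $1\le k\le M$.*

1) *If $\eta>\bar A_{k,1}$, then $\gamma_k=1$. This holds for all $k$ when $\eta>q+Mp$.*

2) *If $\bar h<\eta\le\bar A_{k,1}$, then $\gamma_k=\lfloor\min\{x_1,x_2\}\rfloor+1$, where*

$$
x_1=\frac{W_0\big(\psi(\eta)p^{\psi(M)}\ln p\big)}{\ln p}-\psi(M),\qquad
x_2=\begin{cases}\log_p\dfrac{1-\eta q}{1-kq},&\eta>1/q,\\[1ex] \infty,&\eta\le1/q.\end{cases}
$$

*Moreover, $\gamma_k=\lfloor x_2\rfloor+1$ if $k>1/q$ and $f_k(M-k-1)\le\eta$, and $\gamma_k=\lfloor x_1\rfloor+1$ otherwise.*

3) *If $\eta\le\bar h$ and $\eta\le\bar A_{k,1}$, then $\gamma_k=\infty$.*

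*Proof.* See Appendix A. ∎

The last sentence of 2) recovers the case distinction of [1], where $f_k(M-k-1)$ is written $\bar A_{k,M-k-1}$. It is not needed to compute $\gamma_k$.

### B. Performance

If $\eta>\bar h$, then $\gamma_k\le M-1$ for all $k$, by Lemma 1. In that case let $\mathbf P$ be the matrix with rows $\boldsymbol\pi_{k,\gamma_k}$. Let $\boldsymbol\gamma$, $\mathbf c$ and $\mathbf 1$ be the column vectors with entries $\gamma_k$, $\bar A_{k,\gamma_k}$ and $1$. Write $\mathbf B(\mathbf v)$ for $\mathbf P-\mathbf I$ with its last column replaced by $\mathbf v$.

**Theorem 3** (performance). *For every level $\eta$, the limits $\bar d$ and $\bar R$ exist almost surely and do not depend on the initial AoI. If $\eta\le\bar h$, both are zero. If $\eta>\bar h$, then $\mathbf P$ has a unique stationary distribution $\boldsymbol\phi$, the matrix $\mathbf B(\boldsymbol\gamma)$ is invertible, and*

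$$
\bar d=\frac1{\boldsymbol\phi\boldsymbol\gamma}=\frac{\det\mathbf B(\mathbf 1)}{\det\mathbf B(\boldsymbol\gamma)},\qquad
\bar R=\frac{\boldsymbol\phi\mathbf c}{\boldsymbol\phi\boldsymbol\gamma}=\frac{\det\mathbf B(\mathbf c)}{\det\mathbf B(\boldsymbol\gamma)}.\tag{3}
$$

*Consequently, $\hat d(\eta)>0$ exactly when $\eta>\min_n\bar h_n$, and then*

$$
J(\eta)=\frac1{\hat d(\eta)}\sum_{n:\,\bar h_n<\eta}\bar R_n .
$$

*Proof.* If $\eta\le\bar h$, every threshold is $1$ or $\infty$, and $\gamma_M=\infty$. The sensor is therefore sampled in every slot until it is abandoned. This happens at the latest when its AoI reaches $M$, which occurs almost surely.

Let $\eta>\bar h$. The successive sampled values form a Markov chain with matrix $\mathbf P$. By (1), this chain moves to $1$ with probability $q$ from every state. By the ergodic theorem, the first $m$ samples almost surely take $m\boldsymbol\phi\boldsymbol\gamma+o(m)$ slots and contribute $m\boldsymbol\phi\mathbf c+o(m)$ to $\sum_t\bar A^tu^t$. The gaps between samples are bounded, so dividing gives the first expression for each limit.

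For the determinants, write $\mathbf P=q\mathbf 1\mathbf e_1+p\mathbf Q$ with $\mathbf Q$ stochastic. Any solution of $\mathbf y\mathbf P=\mathbf y$ is a multiple of $\mathbf e_1(\mathbf I-p\mathbf Q)^{-1}$, hence of $\boldsymbol\phi$. The columns of $\mathbf P-\mathbf I$ add up to the zero vector, so $\mathbf y\mathbf B(\mathbf v)=\mathbf 0$ is equivalent to $\mathbf y\mathbf P=\mathbf y$ and $\mathbf y\mathbf v=0$. Thus the linear forms $\mathbf v\mapsto\det\mathbf B(\mathbf v)$ and $\mathbf v\mapsto\boldsymbol\phi\mathbf v$ have the same kernel. They differ by a nonzero factor, which cancels in (3). ∎

**Remark.** By bounded convergence, the expected time averages have the same limits. The ratios in (3) are those of [1, Propositions 7 and 8]. The matrices printed there have a stray "$-1$" in the bottom-left entry, which is absent from the system $\mathbf P-\mathbf I$ they are derived from.

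## V. Lower and Upper Bounds

We begin with equal failure probabilities. Following [1], put $\zeta=\lfloor(1-p^{M-1})/q\rfloor\ge1$ and

$$
L_B^s=\frac{1-p^{\zeta+1}}q+(1+2p-\zeta-p^{M-1})p^{\zeta+1},\qquad
U_B^s=\frac{1-p^{M+\zeta}}q-\zeta p^{\zeta+1}.
$$

Subtraction gives

$$
U_B^s-L_B^s=p^{\zeta+1}(\bar h-1-2p).\tag{4}
$$

**Theorem 4** (symmetric networks). *Suppose $p_1=\dots=p_N=p$ and $N\ge1+(M-2)p^\zeta$. Let $\sigma=\sum_{j=1}^\zeta(j-1)qp^{j-1}$ and $s=p^\zeta/(1+\sigma)$. Then*

$$
J(\eta^*)=U_B^s-s\sum_{j=2}^\zeta(j-1)qp^{j-1}(\bar h-1-jp).\tag{5}
$$

*In particular, $L_B^s\le J(\eta^*)\le U_B^s$ if $\zeta\ge2$, and $J(\eta^*)=U_B^s$ if $\zeta=1$.*

*Proof.* See Appendix B. ∎

Now allow arbitrary $p_n$. For $N\ge2$, let $L^*$ be the least integer $L$ with $\sum_n(1-p_n^L)\ge1$. Let $\omega^*\in(0,1]$ solve

$$
\sum_{n=1}^N\big(1-p_n^{L^*-1}+\omega^*q_np_n^{L^*-1}\big)=1.\tag{6}
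$$

**Theorem 5** (universal lower bound). *Let $N\ge2$, and suppose that $L^*\le M$ or that ages are not truncated. Every policy that samples one sensor $n^t$ per slot satisfies, almost surely,*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Ta_{n^t}^t\ge L_B:=\sum_{n=1}^N\left[\frac{(L^*-1)p_n^{L^*}-L^*p_n^{L^*-1}+1}{q_n}+q_n\omega^*L^*p_n^{L^*-1}\right].
$$

*Proof.* See Appendix C. ∎

Finally, sampling a uniformly random sensor in each slot gives the average $J_{\rm random}=\frac1N\sum_n\bar h_n$, by Lemma 1. Write $x^+=\max\{x,0\}$.

**Theorem 6** (comparison with random sampling). *For every level with $\hat d(\eta)>0$, and in particular for $\eta^*$,*

$$
J(\eta)\le\eta-\frac1{\hat d(\eta)}\sum_{n=1}^N(\eta-\bar h_n)^+\le J_{\rm random}.
$$

*The second inequality is strict if $\hat d(\eta)<N$.*

*Proof.* See Appendix D. ∎

## VI. Numerical Examples

One small instance shows that all three corrections are necessary. Take $p=1/2$ and $M=3$. Then $\bar h=7/4$, $\bar A_{1,1}=3/2$ and $\bar A_{2,1}=\bar A_{3,1}=2$.

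1) *Ties.* Theorem 5 of [1] has $\lceil x\rceil$ where we have $\lfloor x\rfloor+1$. These differ only when $x$ is an integer. For $\eta=2$ and $k=2$, the printed threshold is $\lceil x_1\rceil=1$. But $\bar A_{2,1}$ is not strictly below $\eta$, and $\gamma_2=2$.

2) *A transient threshold.* For $\bar A_{k,1}<\eta\le\bar h$, the same theorem gives $\lceil\log_p((1-\eta q)/(1-kq))\rceil$. For $\eta=7/4$ and $k=1$ this equals $2$, whereas $\gamma_1=1$ by definition. The long-run averages are unaffected.

3) *The symmetric lower bound.* For $N=2$, the minimizing levels are $\eta^*\in(7/4,2]$. They give $\boldsymbol\gamma=(1,2,2)^\top$ and $\boldsymbol\phi=(1/2,3/8,1/8)$, so $J(\eta^*)=13/8<27/16=L_B^s$. More generally, (4) shows that $L_B^s>U_B^s$ whenever $\zeta=1$. This includes every $p\le1/2$.

The hypothesis $L^*\le M$, imposed in [1, Appendix C], cannot simply be dropped for truncated ages. By (2) and (6), $L_B$ is the mean of a distribution on the positive integers whose atoms are at most $\sum_nq_n$. It therefore exceeds $M$ when all $q_n$ are small enough.

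## VII. Conclusion

The exact analysis of the relaxed greedy policy follows from two observations. The expected AoI is the minimum of two monotone curves, and the sampled values form a Markov chain that returns to state $1$ with a fixed probability. The balance equations of this chain give the symmetric formula, and positive parts give the two general bounds. The closeness of the relaxed policy to the greedy policy, which [1] supports by simulation, is not addressed here.

## Appendix A: Proof of Theorem 2

We first show that $g$ is monotone. With $w=(x+\psi(M))\ln p$, the definition of $g$ reads

$$
we^w=\psi(g(x))\,p^{\psi(M)}\ln p.\tag{7}
$$

For $x\le M-1$ we have $w\ge(p/q)\ln p\ge-1$, because $\ln(1/p)\le q/p$. So $we^w$ decreases strictly as $x$ increases. By (7), $g$ decreases strictly on $[1,M-1]$, ending at $\bar h$.

Part 1) is the definition of $\gamma_k$. Assume $\eta\le\bar A_{k,1}$, so that both curves start at or above $\eta$. The curve $f_k$ moves monotonically toward $1/q$. Hence, for $x\ge1$, it is below $\eta$ exactly when $x>x_2$.

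If $\eta\le\bar h$, then $\eta<1/q$ and neither curve drops below $\eta$. With Lemma 1, this proves 3). If $\eta>\bar h$, then $g$ equals $\eta$ at one point of $[1,M-1)$, and (7) identifies that point as $x_1$. By (1), $\gamma_k$ is the first integer exceeding $\min\{x_1,x_2\}$.

For the last sentence of 2), the stated condition is equivalent to $x_2\le M-k-1$. Note that $g(x)-f_k(x)=p^x(M-k-x)$. If the condition holds, then $g(x_2)>\eta$, so $x_2<x_1$. If it fails, every integer $i>x_2$ satisfies $i\ge M-k$, and hence $g(i)\le f_k(i)$. Then $g$ alone determines $\gamma_k$. ∎

## Appendix B: Proof of Theorem 4

If $M=2$, then $\zeta=1$ and every belief has mean $1+p=U_B^s$. Assume $M\ge3$, so that $\zeta\le M-2$, and take any $\eta>\bar h$. We have $1+kp\le\bar h$ exactly when $k\le\zeta$, so $\gamma_k=1$ for these $k$.

Let $K$ have distribution $\boldsymbol\phi$. By (1), $\phi[1]=q$, and for $2\le j\le\zeta$ the balance equation is

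$$
\phi[j]=p\,\phi[j-1]+qp^{j-1}\Pr(\gamma_K\ge j).
$$

Dividing by $qp^{j-1}$ and summing gives

$$
\phi[j]=qp^{j-1}\,\mathbb E\min\{\gamma_K,j\},\qquad 1\le j\le\zeta.\tag{8}
$$

Put $r=\mathbb E[\gamma_K-1]/(M-2)$. Then

$$
\Pr(K>\zeta)\ge r,\qquad \mathbb E\min\{\gamma_K,j\}\ge1+(j-1)r\quad(j\le\zeta).\tag{9}
$$

The first inequality holds because $\gamma_K-1\le(M-2)\mathbb 1\{K>\zeta\}$. The second follows from $\min\{a,b\}\ge ab/(M-2)$ for $a,b\in[0,M-2]$, with $a=\gamma_K-1$ and $b=j-1$. Since $\boldsymbol\phi$ has total mass one, (8) and (9) give

$$
1\ge r+(1-p^\zeta)+\sigma r,\qquad\text{that is,}\qquad r\le s.
$$

Equality holds exactly when

$$
\gamma_K=M-1\quad\text{almost surely on }\{K>\zeta\}.\tag{10}
$$

Indeed, (10) is equivalent to equality in the first part of (9), and it implies equality in the second.

Condition (10) holds for $\eta$ just above $\bar h$. To see this, let $k>\zeta$ and $1\le i\le M-2$. Then $g(i)>\bar h$ by Appendix A. Also $f_k(i)$ lies between $1+kp$ and $1/q$, both of which exceed $\bar h$. So the finitely many values $\bar A_{k,i}$ all exceed $\bar h$.

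By (3) and $r\le s\le p^\zeta$, every level $\eta>\bar h$ satisfies

$$
\hat d(\eta)=\frac N{1+(M-2)r}\ge1.
$$

Thus $\eta^*$ maximizes $r$, so it has $r=s$ and satisfies (10). At this level, $\bar A_{K,\gamma_K}$ equals $1+Kp$ if $K\le\zeta$, and $\bar h$ otherwise. Therefore

$$
J(\eta^*)=\boldsymbol\phi\mathbf c=\bar h-\sum_{j=1}^\zeta qp^{j-1}\big(1+(j-1)s\big)(\bar h-1-jp).
$$

By (2), the terms without $s$ add up to $p^\zeta\bar h+(1-p^\zeta)/q-\zeta p^{\zeta+1}=U_B^s$. This proves (5).

Finally, $\sigma\le p/q$ gives $s\sigma\le p^{\zeta+1}$. For $\zeta\ge2$, equations (5) and (4) then yield

$$
0\le U_B^s-J(\eta^*)\le s\sigma(\bar h-1-2p)\le U_B^s-L_B^s.\qquad∎
$$

## Appendix C: Proof of Theorem 5

Write $L=L^*$. Whichever sensor is sampled,

$$
a_{n^t}^t\ge L-\sum_{n=1}^N(L-a_n^t)^+.
$$

The right side does not depend on the policy. Each state $j<L$ has stationary probability $q_np_n^{j-1}$, so the time average of the right side converges almost surely to

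$$
L-\sum_n\sum_{j<L}(L-j)q_np_n^{j-1}
=\sum_n\Big[\sum_{j<L}jq_np_n^{j-1}+\omega^*Lq_np_n^{L-1}\Big]=L_B.
$$

The first equality uses (6), and the second uses (2). ∎

## Appendix D: Proof of Theorem 6

The sampling rule gives $(\eta-\bar A_n^t)u_n^t=(\eta-\bar A_n^t)^+$. For $t\ge M-1$, Lemma 1 gives $\mathbb E\bar A_n^t=\mathbb Ea_n^t=\bar h_n$. Take expectations, apply Jensen's inequality, and average over $t$. By bounded convergence,

$$
\eta\bar d_n-\bar R_n\ge(\eta-\bar h_n)^+.
$$

Summing over $n$ and dividing by $\hat d(\eta)$ proves the first inequality.

Let $S=\sum_n(\eta-\bar h_n)^+$, which is positive by Theorem 3. Since $\hat d(\eta)\le N$,

$$
\frac S{\hat d(\eta)}\ge\frac SN\ge\eta-J_{\rm random},
$$

and the first step is strict when $\hat d(\eta)<N$. ∎
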